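# The Price of Periodic Review in Markovian Multiclass Queues and Pooled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talpur and Sarhangian (2026) used a fluid model to ask how much is lost when servers can be reassigned only every $\delta$ time units. We find the asymptotic loss of the best policy in the stochastic system, with exact constants, for Poisson arrivals, exponential services and linear holding costs.

Consider a multiclass queue of scale $\eta\to\infty$ with distinct $c\mu$ indices and a generic horizon within which the top class clears. If capacity is divisible and $1/\eta\le\delta\to0$, the loss is an explicit sawtooth plus an explicit safety-stock cost. The nonmonotonicity of the fluid model survives at leading order precisely when $\delta$ is at least of order $(\log\eta/\eta)^{1/3}$. With whole servers, irrational loads, enough spare servers and $\log\eta/\eta\ll\delta\ll1$, the loss is instead asymptotically linear in $\delta$.

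We then treat networks at load $1-\varepsilon$ with divisible capacity, complete resource pooling, positive dual prices and a unique cheapest buffer. For $\log(1/\varepsilon)\ll\delta\ll\varepsilon^{-2}$, the long-run average loss is asymptotic to $2\Gamma\sqrt{\delta\log(1/(\varepsilon^2\delta))}$, with $\Gamma$ explicit. Arbitrary open-loop schedules between reviews replace $2$ by $4/3$. In both cases, periodic review is asymptotically optimal if and only if $\delta=o(\varepsilon^{-2})$.

## 1. Introduction

Most of the theory of queueing control lets the controller react to every arrival and departure. Staff in hospitals and airports, however, move between queues only at set times. A manager who is considering shorter shifts needs to know the *price of periodic review*. This is the best cost attainable with reviews every $\delta$ time units, minus the best cost under continuous control.

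The basic example is the multiclass queue with linear holding costs, whose single-server continuous-time version is solved by the $c\mu$ rule. Chan et al. (2021) showed that this rule can waste capacity when assignments last a whole shift, and they constructed fluid-optimal policies. Talpur and Sarhangian (2026) studied how the fluid value depends on $\delta$. They found that it oscillates for short periods, and they observed numerically that noise suppresses the oscillations in small systems. They did not analyze the stochastic value function.

Discrete review is also a standard way to implement fluid and Brownian controls (Harrison 1998, Maglaras 2000, Ata and Kumar 2005). In that literature the period is chosen short enough for its effect to vanish in the limit, and the conclusion is first-order optimality. Luo and Zubeldia (2025) prove first-order optimality with infrequent observations in load balancing. For a fixed finite-state jump process, Zhong and Ouyang (2026) identify the coefficient of $\delta$ in the loss as $\delta\to0$. In their limit most periods contain no event, whereas a shift typically contains many.

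In this paper we determine the price of review when the period is imposed and may contain many events. Our lower bounds hold for all history-dependent policies, and explicit policies match them. All results assume Poisson arrivals and exponential services.

- **The stochastic multiclass queue.** For divisible capacity, distinct $c\mu$ indices and a generic horizon within which the top class clears, Theorem 1 gives the price for all $1/\eta\le\delta\to0$. It has a deterministic part and a safety-stock part that is absent from the fluid model.
- **When noise hides the nonmonotonicity.** In the same setting, Corollary 1 places the leading-order transition at $\delta\asymp(\log\eta/\eta)^{1/3}$.
- **Whole servers.** With irrational loads, at least $K$ spare servers for $K$ classes, and $\log\eta/\eta\ll\delta\ll1$, rounding dominates both parts. Theorem 2 gives its exact cost.
- **Networks.** Under complete resource pooling with positive dual prices and a unique cheapest buffer, Theorem 3 gives the steady-state price for $\log(1/\varepsilon)\ll\delta\ll\varepsilon^{-2}$. It covers both constant allocations and arbitrary open-loop schedules. Corollary 2 shows that $\delta=o(\varepsilon^{-2})$ is necessary and sufficient for asymptotic optimality.

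Several ingredients come from earlier work. Steering toward a target that includes safety stocks is the idea of the discrete-review papers above. Workload-dependent safety stocks appear in Meyn (2005), and the quadratic workload identity is the basis of the drift method (Eryilmaz and Srikant 2012). What is new is the lower bound on the stock that every good policy must carry, together with policies that carry asymptotically no more.

Section 2 describes the models, Sections 3 and 4 state the results, and Section 5 concludes. The Appendix contains the proofs.

### 1.1. Notation

We write $\|\cdot\|$ for the maximum norm, $\mathbf e$ for a vector of ones, and $\{z\}$ for the fractional part of $z$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. For $a,L>0$, define

$$\beta(a,L):=\min_{\theta>0}\frac{L+2a(\cosh\theta-1)}{\theta}.\tag{1}$$

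This is the level at which the Chernoff bound for the difference of two independent Poisson($a$) variables equals $e^{-L}$.

## 2. Problem Description

### 2.1. The Multiclass Queue

There are $K\ge2$ classes, with positive parameters $\lambda_k,\mu_k,h_k$. In the system of scale $\eta\in\mathbb N$, class $k$ has Poisson arrivals of rate $\eta\lambda_k$. It starts with $X_k(0)=\eta x_k$ customers, where $x_k$ is a positive integer.

At times $0,\delta,2\delta,\dots$ the controller uses the history to choose $u\ge0$ with $\sum_ku_k=1$. This allocation is held until the next review. We consider two service mechanisms.

- **Divisible capacity.** Class $k$ completes services at rate $\eta\mu_ku_k1\{X_k>0\}$. This is the stochastic counterpart of the continuous-allocation model of Talpur and Sarhangian (2026).
- **Whole servers.** There are $N$ servers, each $Nu_k$ is an integer, and the completion rate is $\eta\mu_k\min(u_k,X_k/N)$. This is their original stochastic model.

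Let $V^\eta(\delta)$ be the infimum of $\mathbb E\int_0^T\sum_kh_kX_k(t)\,dt$, and let $V^\eta(0)$ be the infimum under continuous control. The price of review is $G^\eta(\delta):=V^\eta(\delta)-V^\eta(0)$.

Put $\rho_k=\lambda_k/\mu_k$ and $\Delta_k=h_k\mu_k-h_{k+1}\mu_{k+1}$, with $h_{K+1}\mu_{K+1}=0$. Define

$$w_k=\sum_{j\le k}\frac{x_j}{\mu_j},\qquad s_k=1-\sum_{j\le k}\rho_j,\qquad \tau_k=\frac{w_k}{s_k},$$

with $\tau_k=\infty$ if $s_k\le0$. Thus $\tau_k$ is the time at which the fluid $c\mu$ rule clears class $k$. Let $H=\min(T,\tau_K)$ and $\mathcal K=\{k:\tau_k<H\}$.

**Assumption 1.** Every $\Delta_k$ is positive, $\tau_1<T$, and $T\notin\{\tau_1,\dots,\tau_K\}$.

### 2.2. Processing Networks

There are $K\ge2$ buffers, with holding costs $h_k>0$, and finitely many activities. Activity $j$ serves buffer $k(j)$. At level $u_j$, it completes jobs at rate $\mu_ju_j$ while that buffer is nonempty. A completed job moves to buffer $l\ne k(j)$ with probability $P_{jl}$, and otherwise leaves.

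Feasible allocations form the set $\mathcal U=\{u\ge0:Au\le\mathbf e\}$, where $A\ge0$ has no zero column. Put $R_{kj}=\mu_j(1\{k(j)=k\}-P_{jk})$. External arrivals are Poisson with rate vector $(1-\varepsilon)\lambda$, and the network starts empty.

**Assumption 2.** There are $u^*\in\mathcal U$ and strictly positive vectors $y,\pi$, with $\pi^\top\mathbf e=1$, such that:

1. $Ru^*=\lambda$ and $Au^*=\mathbf e$.
2. $y^\top R\le\pi^\top A$, with equality in coordinate $j$ exactly when $u_j^*>0$.
3. $R$ maps $\{v:Av=0,\ v_j=0\text{ whenever }u_j^*=0\}$ bijectively onto $y^\perp$.
4. Each throughput $f_k:=\sum_{j:k(j)=k}\mu_ju_j^*$ is positive, and $h_k/y_k$ is minimized only at $k=K$.

Items 1–3 are heavy-traffic and complete resource pooling conditions in the style of Harrison and López (1999), with positive dual prices. The divisible multiclass queue with $\sum_k\rho_k=1$ and $\Delta_k>0$ is an example, with $y_k=1/\mu_k$ and $f_k=\lambda_k$.

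The cost of a policy is $\limsup_{t\to\infty}t^{-1}\mathbb E\int_0^th^\top X(s)\,ds$. We compare three infima:

- $J(0)$ is taken over all nonanticipating controls.
- $J(\delta)$ is taken over policies that hold the allocation constant between reviews.
- $J^{\rm ol}(\delta)$ is taken over *open-loop* policies, which choose at each review an arbitrary measurable schedule $[0,\delta)\to\mathcal U$.

Clearly $J(0)\le J^{\rm ol}(\delta)\le J(\delta)$.

## 3. The Price of Review in the Multiclass Queue

### 3.1. Divisible Capacity

Define the safety stocks $b_j=\beta(\lambda_j\eta\delta,\log(1/\delta))$, and set

$$\Psi(\delta)=\frac12\sum_{k\in\mathcal K}\Delta_ks_k\Big\{\frac{\tau_k}\delta\Big\}\Big(1-\Big\{\frac{\tau_k}\delta\Big\}\Big),\qquad S^\eta(\delta)=\sum_{k\in\mathcal K}\Delta_k(H-\tau_k)\sum_{j\le k}\frac{b_j}{\mu_j}.$$

**Theorem 1.** *Suppose capacity is divisible and Assumption 1 holds. If $\eta\to\infty$ and $\delta\to0$ with $\eta\delta\ge1$, then*

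$$G^\eta(\delta)=\eta\delta^2\,\Psi(\delta)+(1+o(1))\,S^\eta(\delta).$$

The first term is deterministic. It vanishes when every clearing time $\tau_k$, $k\in\mathcal K$, is a review epoch.

The second term arises because a class that empties in mid-period wastes capacity, and the waste delays later customers. A cleared class must therefore keep enough customers waiting to make this event rare. If $\eta\delta/\log\eta\to\infty$, then $b_j\sim2\sqrt{\lambda_j\eta\delta\log(1/\delta)}$. If $\eta\delta$ is bounded, then $b_j\sim\log\eta/\log\log\eta$, so the price diverges even when reviews are as frequent as arrivals.

The upper bound uses a modified $c\mu$ rule. Let $\theta_j$ be the minimizer in (1) that defines $b_j$, and let $g_j=\theta_j/(e^{\theta_j}-1)$. At each review, class $j<K$ requests the capacity

$$\bar u_j=\Big(\rho_j+g_j\,\frac{X_j-b_j}{\mu_j\eta\delta}\Big)^+.\tag{2}$$

Requests are filled in the order $1,\dots,K-1$ as far as capacity permits, and class $K$ receives the remainder. Shortly after $\tau_K$, the policy switches to a static allocation.

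**Corollary 1.** *In the setting of Theorem 1, let $\delta_*=(\log\eta/\eta)^{1/3}$.*

*(i) If $\delta/\delta_*\to0$, then $\liminf G^\eta(\delta')/G^\eta(\delta)\ge1$ whenever $\delta\le\delta'\to0$.*

*(ii) If $\liminf\delta/\delta_*>0$, there are $\delta'<\delta''$, both asymptotic to $\delta$, with $\limsup G^\eta(\delta'')/G^\eta(\delta')<1$. If $\delta/\delta_*\to\infty$, they can be chosen so that this ratio tends to zero.*

Well above the threshold, a slightly longer period can remove almost the entire price. Well below it, aligning reviews with clearing times has no leading-order value.

### 3.2. Whole Servers

**Theorem 2.** *Consider a fixed number $N$ of whole servers. Suppose Assumption 1 holds, $Ns_K\ge K$, and $N\rho_j$ is irrational for each $j<K$. If $\eta\to\infty$, $\delta\to0$ and $\eta\delta/\log\eta\to\infty$, then*

$$G^\eta(\delta)\sim\frac{\eta\delta}{2N}\sum_{k\in\mathcal K}k\,\Delta_k(H-\tau_k).$$

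No integer allocation balances a cleared class. On average, each such class therefore carries half of the work that one server completes in a period. This cost dominates both terms of Theorem 1.

## 4. The Price of Review in Networks

Let $r_k=h_k-h_Ky_k/y_K$ be the extra cost of holding a job in buffer $k$, compared with holding the same workload in buffer $K$. Put $\Gamma=\sum_{k<K}r_k\sqrt{f_k}$.

**Theorem 3.** *Suppose Assumption 2 holds. Let $\varepsilon\to0$ with $\delta/\log(1/\varepsilon)\to\infty$ and $\varepsilon^2\delta\to0$. Then*

$$J(\delta)-J(0)\sim2\,\Gamma\sqrt{\delta\log\frac1{\varepsilon^2\delta}},\qquad J^{\rm ol}(\delta)-J(0)\sim\frac43\,\Gamma\sqrt{\delta\log\frac1{\varepsilon^2\delta}}.$$

The network enters only through the reduced costs $r_k$ and the throughputs $f_k$. With constant allocations, buffer $k<K$ holds about $2\sqrt{f_k\delta\log(1/(\varepsilon^2\delta))}$ jobs.

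An open-loop schedule can release this stock just after a review and rebuild it in proportion to the square root of the elapsed time. This gives the factor $\int_0^1\sqrt s\,ds=2/3$. Thus two thirds of the price is caused by stale information, and one third by holding the allocation constant.

**Corollary 2.** *Suppose Assumption 2 holds, and let $\delta=\delta(\varepsilon)>0$ be arbitrary. As $\varepsilon\to0$, $J(\delta)/J(0)\to1$ if and only if $\varepsilon^2\delta\to0$. The same holds for $J^{\rm ol}$.*

Queues have order $1/\varepsilon$, so a period may be much longer than the time needed to serve every job present. The relevant scale is $\varepsilon^{-2}$, the time over which the workload changes appreciably.

## 5. Conclusions

Periodic review has three costs in these models: misalignment with clearing times, safety stocks, and rounding to whole servers. A continuous-allocation fluid model records only the first, which is the smallest when periods are short.

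Our results are asymptotic, and Corollary 1 does not assert exact monotonicity of $V^\eta$. We have not treated rational loads with whole servers, networks with several bottlenecks, general service distributions, or the exact price when $\delta\asymp\varepsilon^{-2}$.

## Appendix: Proofs

### A.1. Preliminaries

Throughout, $\gamma\in(0,1/5)$ is a small constant that is sent to zero last. Positive constants $C,c$ do not depend on $\eta,\varepsilon,\delta$ or the state. They may depend on $\gamma$, but the constants implied by $O(\gamma)$ do not.

Given the history at a review, the allocations for the coming period are fixed. We may therefore generate arrivals and *potential* completions, marked with their destinations, as independent Poisson processes at the allocated rates. A potential completion that finds no job is *blocked* and discarded. Let $B$ be the number blocked during the period.

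The *free process* $Z$ starts from the observed state and executes every event, so it may become negative. We have $|X_k-Z_k|\le B$. In the multiclass queue, $X_j-Z_j$ counts the blocked class-$j$ completions, and $B_j$ denotes its final value.

Under a constant allocation, $\mathbb EZ$ is affine in time. Hence

$$\mathbb EX_k(t)\text{ is within }2\,\mathbb EB\text{ of its linear interpolation between adjacent epochs.}\tag{A1}$$

In the multiclass queue, $B_k$ may replace $B$.

**Lemma 1.** *Write $\beta=\beta(a,L)$, and let $\theta$ be the minimizer in (1).*

*(i) The function $\beta$ is increasing in each argument and homogeneous of degree one. Moreover,*
$$\beta=2a\sinh\theta,\qquad L\le\theta\beta\le2L,\qquad 2\sqrt{aL}\le\beta\le3\max(L,\sqrt{aL}).$$

*(ii) If $a/L\to\infty$, then $\beta\sim2\sqrt{aL}$. If $a/L\to0$, then $\beta\sim L/\log(L/a)$.*

*(iii) Let $a\ge c$. Let $Z$ be a constant plus the difference of two independent Poisson variables with means in $[(1-\gamma)a,Ca]$. If $\mathbb EZ\le(1-4\gamma)\beta$ and $L$ is large enough, then*
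$$\mathbb P(Z\le-\gamma\beta)\ge\tfrac14e^{-(1-\gamma/2)L}.$$

*Proof of Lemma 1.* (i) Monotonicity and homogeneity are immediate, and $\beta=2a\sinh\theta$ is the first-order condition. Also,
$$0\le\theta\beta-L=2a(\cosh\theta-1)\le a\theta\sinh\theta=\theta\beta/2.$$
The lower bound on $\beta$ follows from $2(\cosh\theta-1)\ge\theta^2$. For the upper bound, evaluate (1) at $\min(1,\sqrt{L/a})$.

(ii) For upper bounds, evaluate (1) at $\sqrt{L/a}$ and at $\log(L/a)-\log\log(L/a)$, respectively. The first lower bound is in (i). For the second, $2a\sinh\theta\le3L$ gives $\theta\le\log(L/a)+O(1)$, and $\beta\ge L/\theta$.

(iii) Write $Z=\mathbb EZ-U+U'$. Here $U$ is the difference of two independent Poisson($(1-\gamma)a$) variables. The variable $U'$ is independent of $U$ and centered, with variance at most $Ca=o(\beta^2)$.

Tilt the law of $U$ by $e^{\theta U}$. The tilted mean is $(1-\gamma)\beta$, and the tilted variance is at most $2a+\beta=o(\beta^2)$. So the event $|U-(1-\gamma)\beta|\le\gamma\beta/4$ has tilted probability at least $1/2$. On this event, the density of the original law with respect to the tilted law is
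$$\exp\big(-(1-\gamma)L-\theta(U-(1-\gamma)\beta)\big)\ge e^{-(1-\gamma/2)L}.$$
Finally, $\mathbb P(U'\le\gamma\beta)\ge1/2$, and the two events together imply $Z\le-\gamma\beta$. ∎

### A.2. Proof of Theorem 1

Slow the clock by the factor $\eta$. The rates become $\lambda_k,\mu_k$, the horizon becomes $\eta T$, and costs are multiplied by $\eta$. The period is $d=\eta\delta$, and the epochs are $t_i=id$.

Put $L=\log(1/\delta)$, $b=\beta(d,L)$ and $S=S^\eta(\delta)$. By Lemma 1,
$$b_j\asymp b\asymp S,\qquad\sqrt d=o(b),\qquad b\le3dL,\qquad b=o(\eta).$$

Let $W_k=\sum_{j\le k}X_j/\mu_j$, so that $\sum_kh_kX_k=\sum_k\Delta_kW_k$. Let $\iota_k\in[0,1]$ be the fraction of capacity that is not actually serving classes $1,\dots,k$. With $\ell_k(t)=\eta w_k-s_kt$,

$$W_k(t)=\ell_k(t)+\int_0^t\iota_k+M_k(t),\tag{A2}$$

where $M_k$ is a centered martingale with $\mathbb EM_k(t)^2\le Ct$. In particular, $\mathbb EW_k\ge\ell_k^+$.

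For $t\ge\eta\tau_k$, we have $W_k(0)^2=2s_k\int_0^t\ell_k^+$. Dynkin's formula for $W_k^2$ then gives

$$\mathbb EW_k(t)^2+2s_k\int_0^t(\mathbb EW_k-\ell_k^+)\le Ct+2\int_0^t\mathbb E[W_k\iota_k].\tag{A3}$$

Define the *excess* of a policy by
$$\mathcal E=\sum_k\Delta_k\int_0^{\eta T}(\mathbb EW_k-\ell_k^+)\ge0.$$

Under the continuous $c\mu$ rule, $\iota_k=1\{W_k=0\}$. If $\tau_k<T$, the $k$th integral is $O(\eta)$ by (A3). If $\tau_k>T$, then $\ell_k\ge c\eta$ throughout the horizon. Chebyshev's inequality and (A2) give $\mathbb E\iota_k=O(1/\eta)$, so the integral is again $O(\eta)$.

Since $b\to\infty$, it suffices to show that the least excess under periodic review is $d^2\Psi+(1+o(1))\eta S$.

For $k\in\mathcal K$, the linear interpolation of $\ell_k^+$ between epochs differs from $\ell_k^+$ only in the period containing $\eta\tau_k$. The area between them is $\frac12s_kd^2\{\tau_k/\delta\}(1-\{\tau_k/\delta\})$. This is the source of the term $d^2\Psi$.

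In a period that starts in state $X$, let
$$m_j=X_j+d(\lambda_j-\mu_ju_j)$$
be the conditional mean of $Z_j$ at the end of the period.

**Lower bound.** Take $\gamma$ so small that $\tau_k<H-2\gamma$ for all $k\in\mathcal K$. Let $t^*$ be the last epoch before $\eta(H-\gamma)$. For a given policy, let $\mathcal B$ be the expected number of completions blocked before $t^*$.

Blocking occurs at rate at most $C\iota_K$. Thus (A2) gives $\mathbb EW_K-\ell_K^+\ge c\mathcal B$ on $[t^*,\eta H]$. Applying (A1) on $[0,t^*]$, we obtain

$$\mathcal E\ge d^2\Psi+\sum_{k\in\mathcal K}\Delta_k\,d\sum_{\eta\tau_k<t_i<t^*}\mathbb EW_k(t_i)+(c\eta-Cd)\mathcal B.\tag{A4}$$

If $\mathcal B$ exceeds a large constant times $b$, the last term exceeds $\eta S$ and we are done. We may therefore assume $\mathcal B\le Cb$.

Fix $j<K$ and put $b'=(1-4\gamma)b_j$. Call a period *exposed* if $\mu_ju_j\ge(1-\gamma)\lambda_j$ and $m_j\le b'$. Since $B_j\ge-Z_j(d)$, Lemma 1(iii) shows that an exposed period blocks at least $cb\,\delta^{1-\gamma/2}$ completions in conditional expectation. The expected number $n_e$ of exposed periods before $t^*$ is thus at most $C\delta^{\gamma/2-1}$.

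Let $\Phi(x)=((b'-x)^+)^2$. This function is nonincreasing, has a Lipschitz derivative, and is at most $b_j^2$ on $[0,\infty)$. Since $X_j\ge Z_j$, the conditional mean of $\Phi(X_j)$ at the next epoch is at most $\Phi(m_j)+Cd$.

In a period that is not exposed, $m_j\ge\min(b',X_j+\gamma\lambda_jd)$. Then $\Phi(m_j)\le\Phi(X_j)$, and the difference is at least $cb\min(b,d)$ if $X_j\le(1-5\gamma)b_j$.

Let $n_l$ be the expected number of epochs before $t^*$ at which $X_j\le(1-5\gamma)b_j$. Summing over periods gives
$$cb\min(b,d)\,n_l\le Cb^2(1+n_e)+Cd/\delta.$$
Since $b/\min(b,d)\le3L$ and $d=o(b\min(b,d))$, we get $n_l=o(1/\delta)$. Now (A4) yields
$$\mathcal E\ge d^2\Psi+(1-O(\gamma)-o(1))\,\eta S.$$

**Upper bound.** By passing to subsequences, we may assume that $d$ is bounded or tends to infinity.

If $d$ is bounded, ignore all but every $\lceil\log L\rceil$th review. The resulting value of $d$ tends to infinity. By Lemma 1(ii), $S$ changes by a factor $1+o(1)$, and both sawtooth terms are negligible. It therefore suffices to treat $d\to\infty$.

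Keep the restriction on $\gamma$ above, and require also $2\gamma<|T-\tau_K|$. Let $t'$ be the first epoch after $\eta(H+\gamma)$. Use rule (2) until $t'$. If $\tau_K<T$, use $u_j=\rho_j/(1-s_K)$ afterward. In Steps 1–3, we treat rule (2) as running forever, and sums range over epochs up to $t'$.

*Step 1: Classes $j<K$ are rarely blocked.* Write $\theta=\theta_j$, $a=\lambda_jd$ and $\psi=\lambda_j(e^{-\theta}-1)+\mu_ju_j(e^\theta-1)$. Within a period, $\exp(-\theta Z_j(t)-t\psi)$ is a martingale.

If $u_j>0$, then $\mu_ju_jd\le a+g_j(X_j-b_j)$. Hence
$$d\psi\le2a(\cosh\theta-1)+\theta(X_j-b_j)=\theta X_j-L,$$
so the conditional mean of $e^{-\theta Z_j(d)}$ is at most $\delta$.

If $u_j=0$, that mean is $e^{-\theta X_j}e^{-a(1-e^{-\theta})}\le\frac12e^{-\theta X_j}$. Here we used that $a\to\infty$, and that $a\theta\ge b_j/3$ when $\theta\le1$.

Initially, $e^{-\theta X_j(0)}\le e^{-\theta b_j}\le\delta$. Since $X_j\ge Z_j$, induction gives $\mathbb Ee^{-\theta X_j(t_i)}\le2\delta$ for every $i$.

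Blocking requires $u_j>0$, and $B_j=\max_{t\le d}Z_j(t)^-$. By the maximal inequality, $B_j\ge n$ has conditional probability at most $e^{-\theta n}(e^{-\theta X_j}+\delta)$ for $n\ge1$. Thus $\mathbb EB_j\le3\delta/\theta\le3\delta b_j/L$ in each period. Summing over $O(1/\delta)$ periods,

$$\text{the expected total number of blocked completions of classes }j<K\text{ is }o(b).\tag{A5}$$

*Step 2: A rough bound on $W_k$ for $k<K$.* Call a period *slack* for $k$ if $\sum_{j\le k}u_j<1$. In a slack period, all requests of classes $j\le k$ are filled. Therefore $X_j-b_j\le\mu_jd/g_j$ and $m_j-b_j\le(1-g_j)(X_j-b_j)$. Also,
$$\frac1{g_j}-1\le\frac{2(\cosh\theta_j-1)}{\theta_j}\le\frac{b_j}{\lambda_jd}.$$
So a slack period starts with $W_k\le C(b+d)$, and it has $\sum_{j\le k}m_j/\mu_j\le\bar b$. Here $\bar b$ is a constant multiple of $b$ that does not depend on $\gamma$. In any other period, $\sum_{j\le k}m_j/\mu_j=W_k-s_kd$.

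Suppose $\tau_k>T$. By (A2) and Chebyshev's inequality, each period in the horizon is slack with probability $O(1/\eta)$. Together with (A5), this gives $\mathbb EW_k\le\ell_k+o(b)$, so this $k$ contributes $o(\eta b)$ to $\mathcal E$.

Now let $k\in\mathcal K$. We claim that

$$\sum_i\big(\mathbb EW_k(t_i)\vee\bar b-\ell_k(t_i)\vee\bar b\big)^+\le\sum_i\big(\mathbb E[W_k(t_i)\vee\bar b]-\ell_k(t_i)\vee\bar b\big)=o(b/\delta),\tag{A6}$$

where $\vee$ denotes the maximum. Each term of the second sum is nonnegative and dominates the corresponding term of the first, by Jensen's inequality and (A2).

To estimate the second sum, define
$$F_i(w)=\sum_{l\ge i}\big(w-(l-i)s_kd\big)\vee\bar b.$$
These functions are convex and nondecreasing, with slope at most $C/\delta$. They satisfy
$$F_i(w)=w\vee\bar b+F_{i+1}\big((w-s_kd)\vee\bar b\big).$$
Their slopes jump by one at points spaced $s_kd$ apart. Hence
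$$F_i(w+\xi)\le F_i(w)+F_i'(w+)\xi+|\xi|\big(1+|\xi|/(s_kd)\big).$$

The value $W_k(t_{i+1})$ is at most $(W_k(t_i)-s_kd)\vee\bar b$, plus a conditionally centered variable of variance at most $Cd$, plus the blocked work. Telescoping $\mathbb EF_i(W_k(t_i))$ and using (A5) bounds the second sum by $C\sqrt d/\delta+o(b/\delta)$. This proves (A6).

*Step 3: The sharp bound for $k\in\mathcal K$.* Let $Q(x)=\sum_{j\le k}(x_j-b_j)^+/\mu_j$ and $g=\min_jg_j$. In a slack period, $Q(m)\le(1-g)Q(X)$.

In every period, $u_j\le\rho_j+(X_j-b_j)^+/(\mu_jd)$. Therefore

$$(m_j-b_j)^+\le(X_j-b_j)^++\mu_jd(\rho_j-u_j),\tag{A7}$$

because the right side is nonnegative and at least $m_j-b_j$. In a period that is not slack, this gives $Q(m)\le Q(X)-s_kd$.

By (A6), some epoch $t_{i_0}\in[\eta\tau_k,\eta(\tau_k+\gamma)]$ has $\mathbb EW_k(t_{i_0})\le2\bar b$. Write $Q_i=Q(X(t_i))$. Since $Q$ is Lipschitz, telescoping and (A5) give
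$$\sum_{i\ge i_0}\mathbb E\min(s_kd,\,gQ_i)\le C(b+\sqrt d/\delta).$$
Moreover, $Q\le W_k$ and $1/g\le1+Cb/d$, so
$$Q\le C(1+b/d)\min(s_kd,\,gQ)+(W_k-\bar b)^+.$$
Combine these bounds with (A6), and use $d\to\infty$ and $b=o(\eta)$. We obtain $\sum_{i\ge i_0}\mathbb EQ_i=o(b/\delta)$.

Use (A6) before $t_{i_0}$, and use $W_k\le\sum_{j\le k}b_j/\mu_j+Q$ afterward. Before $t_{i_0}$, the functions $\ell_k\vee\bar b$ and $\ell_k^+$ differ only on an interval of length at most $\gamma\eta+O(b)$. By (A1) and (A5), the contribution of all $k\in\mathcal K$ to the excess up to $t'$ is at most
$$d^2\Psi+\eta S+(O(\gamma)+o(1))\,\eta b.$$

*Step 4: The total workload.* Let $E_t$ be the event that $u_K>0$ and $X_K(t)=0$. Then
$$\iota_K(t)\le\sum_{j<K}u_j1\{X_j(t)=0\}+1_{E_t}.$$
On $E_t$, the period is slack for $K-1$. Thus $W_K(t)=W_{K-1}(t)\le U_t$, where $U_t$ is $C(b+d)$ plus the work that has arrived since the last review. Its $L^2$ norm is $O(b+d)=o(\eta)$, and its variance is $O(d)$.

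By (A2), $E_t$ implies $U_t-M_K(t)\ge\ell_K(t)$. Chebyshev's inequality gives $\mathbb P(E_t)=O(1/\eta)$ for $t\le\eta\min(T,\tau_K-\gamma)$. If $\tau_K>T$, this and (A5) give $\mathbb EW_K\le\ell_K+o(b)$, which finishes the proof in that case.

Suppose $\tau_K<T$. We bound $\int_0^{t'}\mathbb E[W_K\iota_K]$ in three parts.

- Blocking of classes $j<K$ contributes $o(\eta b)$. This follows from (A5) and from $\mathbb E(W_K-C\eta)^+=O(1)$, which holds for large $C$ because total arrivals have mean and variance $O(\eta)$.
- Before $\eta(\tau_K-\gamma)$, the events $E_t$ contribute $O(\sqrt\eta\,(b+d))=o(\eta b)$, by the Cauchy–Schwarz inequality.
- After that time, they contribute at most $\int_{\eta(\tau_K-\gamma)}^{t'}\mathbb EW_{K-1}=(O(\gamma)+o(1))\eta b$, by (A6) and (A1).

By (A3), both $\mathbb EW_K(t')^2$ and $\int_0^{t'}(\mathbb EW_K-\ell_K^+)$ are $(O(\gamma)+o(1))\eta b$.

After $t'$, each class is an $M/M/1$ queue with load $1-s_K<1$. Dynkin's formula for each $X_j^2$ bounds the remaining cost by a constant, independent of $\gamma$, times $\mathbb EW_K(t')^2+\eta$. Letting $\gamma\to0$ completes the proof. ∎

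### A.3. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* (i) Here $L\ge\frac14\log\eta$ eventually, so $\eta\delta^2/b\le C(\delta/\delta_*)^{3/2}\to0$. Thus $G^\eta(\delta)\sim S^\eta(\delta)$.

With $a=\lambda_j\eta\delta$, the derivative of $b_j$ with respect to $\log\delta$ is $(2a(\cosh\theta_j-1)-1)/\theta_j$. It is positive for all small $\delta\ge1/\eta$, because
$$2a(\cosh\theta_j-1)=\sqrt{4a^2+b_j^2}-2a\ge\frac{b_j^2}{4a+b_j}\to\infty.$$
Hence $G^\eta(\delta')\ge(1-o(1))S^\eta(\delta')\ge(1-o(1))S^\eta(\delta)$.

(ii) Here $\eta\delta^2/S\ge c(\delta/\delta_*)^{3/2}$. The function $z\mapsto\Psi(1/z)$ is a finite sum of continuous periodic functions, so it is almost periodic in Bohr's sense. It vanishes at $z=0$ and takes some value $\psi_0>0$.

For each $\alpha>0$, every sufficiently long interval therefore contains a point with value at most $\alpha$ and a point with value at least $\psi_0-\alpha$. Choose such points $1/\delta''<1/\delta'$, respectively, within a bounded distance of $1/\delta$.

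Since $S^\eta(\delta')\sim S^\eta(\delta'')$, Theorem 1 with $\alpha=\psi_0/3$ gives the first claim. Letting $\alpha\to0$ slowly gives the second. ∎

*Proof of Theorem 2.* Relations (A1)–(A4) remain valid. Under continuous priority, $\iota_k>0$ implies $W_k\le C$, so its excess is again $O(\eta)$. Also $d^2\Psi=o(\eta d)$. Put $q_j=\mu_jd/N$.

*Equidistribution.* Consider a block of at least $c/\delta$ consecutive periods in which the expected number of blocked class-$j$ completions is $O(d)$. In each period, $X_j/q_j$ changes modulo one by $N\rho_j$ plus an error. The mean absolute error, averaged over the block, is $O(d^{-1/2}+\delta)=o(1)$.

For an integer $l\ne0$, let $\phi_l$ be the block average of $\mathbb E\exp(2\pi\mathrm il X_j(t_i)/q_j)$. Then $\phi_l=e^{2\pi\mathrm ilN\rho_j}\phi_l+o(1)$, and irrationality gives $\phi_l\to0$. By Weyl's criterion, $\{X_j/q_j\}$ at a uniformly chosen epoch of the block is asymptotically uniform on $[0,1]$.

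*Lower bound.* By (A4), we may assume $\mathcal B\le Cd$. Since $X_j/q_j\ge\{X_j/q_j\}$, the average of $\mathbb EW_k(t_i)$ in (A4) is at least $(1-o(1))kd/(2N)$. Now let $\gamma\to0$.

*Upper bound.* Put $b^\circ=d^{3/4}L^{1/4}=o(d)$, and replace (2) by
$$N\bar u_j=\big\lfloor(X_j+\lambda_jd-b^\circ)/q_j\big\rfloor^+.$$
After $t'$, give each class at least $\lfloor N\rho_j\rfloor+1$ servers. This is feasible because $Ns_K\ge K$. Steps 1–4 apply with $d$ in place of $b$, after the following changes.

1. Take $\theta=\sqrt{L/d}\to0$. If $u_j>0$, then $m_j\ge b^\circ$, so $e^{-\theta Z_j(d)}$ has conditional mean at most $e^{-\theta b^\circ+CL}\le\delta$. Blocking requires $X_j<N$, so $B_j\le\max_t(N-Z_j(t))^+$. The expected total in (A5) becomes $O(1/\theta)=o(d)$.
2. In a slack period, $X_j$ and $m_j$ are $O(d)$. Step 2 uses nothing else about the requests.
3. Use $b^\circ+q_j$ in place of $b_j$. A filled request gives $m_j\le b^\circ+q_j$, so $Q(m)=0$ in slack periods. Inequality (A7) holds with $\rho_j+1/N$ in place of $\rho_j$. Thus Step 3 applies with $g=1$ and with $s_k-k/N>0$ in place of $s_k$.
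4. Take $E_t=\{u_K>0,\ X_K(t)<N\}$, on which $W_K\le W_{K-1}+C$. After $t'$, each class is a stable multiserver queue, and the same quadratic bound applies.

For a uniformly chosen epoch between $t_{i_0}$ and $t'$, Step 3 now gives $\mathbb E(X_j/q_j-1)^+\to0$. Equidistribution then implies $\mathbb P(X_j/q_j\ge1)\to0$, and hence $\mathbb EX_j/q_j\to1/2$. So the average of $\mathbb EW_k$ over these epochs is $(1+o(1))kd/(2N)$, which matches the lower bound. ∎

### A.4. Proofs of Theorem 3 and Corollary 2

Let $W=y^\top X$ and $\bar h=h_K/y_K$. Then $h^\top X=\bar hW+\sum_{k<K}r_kX_k$, where each $r_k$ with $k<K$ is positive.

Assumption 2 gives $y^\top\lambda=1$. For $u\in\mathcal U$, define
$$\iota(u):=y^\top(\lambda-Ru)=\pi^\top(\mathbf e-Au)+(\pi^\top A-y^\top R)u\ge0.$$
A constant multiple of $\iota(u)$ bounds $\mathbf e-Au$ and every $u_j$ with $u_j^*=0$. The injectivity in item 3 therefore gives

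$$\|u-u^*\|\le C\|\lambda-Ru\|,\qquad u\in\mathcal U.\tag{A8}$$

Let $a_j(t)=u_j(t)1\{X_{k(j)}(t)>0\}$ be the effective allocation, and write $\iota_t=\iota(a(t))$. The drift of $W$ is $\iota_t-\varepsilon$. Since $\pi^\top A(u-a)\le\pi^\top(\mathbf e-Aa)$,

$$\|u(t)-a(t)\|\le C\iota_t.\tag{A9}$$

In particular, both the blocking rate and $\iota(u(t))$ are at most $C\iota_t$.

Let $q_t$ be the sum of the squared jumps of $W$, weighted by their rates. It is an affine function of $(a(t),\varepsilon)$. Let $\sigma^2>0$ be its value at $(u^*,0)$, and put $J_*=\bar h\sigma^2/(2\varepsilon)$.

Write $\langle F\rangle=t^{-1}\int_0^t\mathbb EF$ for time averages. For every nonanticipating control, Dynkin's formula gives

$$\mathbb EW(t)^2/t+2\varepsilon\langle W\rangle=\langle q\rangle+2\langle W\iota\rangle.\tag{A10}$$

**Lemma 2.** *For any control with finite cost, $\mathbb EX(t)/t\to0$. For all sufficiently large $t$, the following hold with constants independent of the control.*

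*(i) $\langle\iota\rangle\le2\varepsilon$ and $|\langle q\rangle-\sigma^2|\le C\varepsilon$.*

*(ii) $\langle1\{W\le w\}\rangle\le C\varepsilon(w+1)$ for all $w\ge0$.*

*(iii) $\langle W\rangle\ge\sigma^2/(2\varepsilon)-C+\varepsilon^{-1}\langle\min(W,1/\varepsilon)\,\iota\rangle$.*

*Proof of Lemma 2.* Finite cost and (A10) give $\mathbb EW(t)^2=O(t)$, which proves the first statement. Consequently, $R\langle a\rangle\to(1-\varepsilon)\lambda$, and (A8) gives (i).

For (ii), apply Dynkin's formula to $((w+\|y\|-W)^+)^2$. This function is largest at the initial value $W=0$. By convexity and the presence of external arrivals, its drift is at least $c1\{W\le w\}-2(w+\|y\|)\iota_t$. Now use (i).

For (iii), take $n\ge1/\varepsilon$, and apply Dynkin's formula to the function that vanishes at zero and has derivative $\min(w,n)$. Jumps of $W$ are at most $\|y\|$ in size, so
$$\varepsilon\langle W\rangle\ge\langle\min(W,n)\iota\rangle+\frac{\langle q\rangle}2-\frac{C\langle W\rangle}{n-\|y\|}-\frac{n\,\mathbb EW(t)}t.$$
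Choose $n$ large and then $t$ large. ∎

From now on, put
$$L=\log\frac1{\varepsilon^2\delta},\qquad b=\sqrt{\delta L},\qquad b_k=2\sqrt{f_k}\,b.$$
Under the hypotheses of Theorem 3, we have $L\to\infty$, $L\ll b$, $\varepsilon b\to0$ and $\varepsilon\delta\ll\sqrt\delta\ll b\ll\delta$.

**Lemma 3.** *Under the hypotheses of Theorem 3, $J(\delta)\ge J_*+(2-o(1))\Gamma b$ and $J^{\rm ol}(\delta)\ge J_*+(\frac43-o(1))\Gamma b$.*

*Proof of Lemma 3.* It suffices to consider open-loop policies with cost at most $J_*+3\Gamma b$. For each $\varepsilon$, choose $t=n\delta$ so large that Lemma 2 holds, $\|\mathbb EX(t)\|\le n$, and $\langle h^\top X\rangle$ exceeds the cost by at most one. Lemma 2(iii) gives

$$\langle X_k\rangle\le Cb\quad(k<K),\qquad\langle\min(W,1/\varepsilon)\,\iota\rangle\le C\varepsilon b.\tag{A11}$$

Choose one of the first $n$ periods uniformly at random, and let $t_i$ be its starting epoch. Probabilities below include this choice. By (A9), $\mathbb EB\le C\varepsilon\delta=o(b)$.

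For $k<K$ and $s\in[0,1]$, put $\xi_k(s)=\mathbb EX_k(t_i+s\delta)$. This function is nonnegative and $C\delta$-Lipschitz, with integral $\langle X_k\rangle\le Cb$. Hence $\sup_s\xi_k(s)=o(\delta)$.

Fix $s\in(0,1]$, and let $\bar u$ be the average scheduled allocation over the first $s\delta$ time units of the period. The conditional mean of $Z(s\delta)$ is
$$m=X(t_i)+s\delta\big((1-\varepsilon)\lambda-R\bar u\big).$$
For $k<K$,
$$\mathbb E|m_k-X_k(t_i)|\le\xi_k(s)+\xi_k(0)+\mathbb EB=o(\delta).$$
Also, $y^\top(\lambda-R\bar u)=\iota(\bar u)$ is nonnegative and has mean $O(\varepsilon)$. It follows that $\lambda-R\bar u\to0$ in probability. By (A8), $\bar u\to u^*$ in probability.

The expected absolute change of $W$ from $t_i$ to any time in the period is $O(\sqrt\delta+\varepsilon\delta)=o(1/\varepsilon)$. Lemma 2(ii) with $w=2\gamma/\varepsilon$ therefore gives
$$\mathbb P(W(t_i)\le\gamma/\varepsilon)\le O(\gamma)+o(1).$$

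Fix $k<K$, and let $\beta=\beta(f_ks\delta,L)\sim\sqrt s\,b_k$. Call the period *exposed* if all of the following hold:

- $W(t_i)>\gamma/\varepsilon$.
- The potential inflow and outflow rates of buffer $k$ under $\bar u$ are both at least $(1-\gamma)f_k$.
- $m_k\le(1-4\gamma)\beta$.

Condition on the history at the start of an exposed period. By Lemma 1(iii), $B\ge\gamma\beta$ with probability at least $\frac14e^{-(1-\gamma/2)L}$.

The drift of $W$ is at least $-\varepsilon$, and $\varepsilon\delta=o(1/\varepsilon)$. By Doob's inequality, $W$ falls below $\gamma/(2\varepsilon)$ during the period with probability at most $C\varepsilon^2\delta=Ce^{-L}$. So the expected number of completions blocked while $W\ge\gamma/(2\varepsilon)$ is at least $c\beta e^{-(1-\gamma/2)L}$.

By (A9) and (A11), the unconditional expectation of this number is at most $C\delta\varepsilon^2b=Cbe^{-L}$. Thus the probability of exposure tends to zero.

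The first two conditions for exposure hold with probability at least $1-O(\gamma)-o(1)$. The third must therefore fail with probability at least $1-O(\gamma)-o(1)$. Since $X_k\ge Z_k^+-B$, we have $\xi_k(s)\ge\mathbb Em_k^+-\mathbb EB$. Letting $\gamma\to0$ gives
$$\liminf\xi_k(s)/b_k\ge\sqrt s.$$

Fatou's lemma now gives $\langle X_k\rangle\ge(\frac23-o(1))b_k$. For constant allocations, (A1) and $|\xi_k(1)-\xi_k(0)|\le1$ give the stronger bound $\langle X_k\rangle\ge(1-o(1))b_k$. Combine these bounds with Lemma 2(iii) and $\sum_{k<K}r_kb_k=2\Gamma b$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 3, $J(\delta)\le J_*+(2+o(1))\Gamma b$ and $J^{\rm ol}(\delta)\le J_*+(\frac43+o(1))\Gamma b$.*

*Proof of Lemma 4.* We first define the policy. For $s\in[0,1]$, write $\omega(s)=\sqrt{\chi(s)^2+s}$, and choose the profiles $\chi$ and $p$ as follows.

- For constant allocations, $\chi(s)=1-s$ and $p(s)=1+4\gamma$.
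- For open-loop schedules, $\chi(s)=(1-s/\gamma)^+$ and $p(s)=\omega(s)+4\gamma$.

In both cases, $\chi,\omega,p$ are Lipschitz, and
$$c\le\omega\le1,\qquad\omega+4\gamma\le p\le p(0)=p(1),\qquad\chi(s)p(0)\le p(s).$$

For workload $w$, define a target $z(w,s)$ by
$$z_k(w,s)=\min\Big(p(s)b_k,\ \frac w{Ky_k}\Big)\quad(k<K),\qquad y^\top z(w,s)=w.$$
Then $z_K(w,s)\ge w/(Ky_K)$ and $z(w,s)\ge\chi(s)z(w,0)$.

Suppose state $x$ is observed at a review. Put $w=y^\top x$, $D=x-z(w,0)$ and $\alpha=\min(1,\kappa_0\delta/\|D\|)$, where $\kappa_0$ is a small constant. Call the period *saturated* if $\alpha<1$. The planned path is
$$m(s)=(1-\alpha)x+\alpha\big(z(w,s)+\chi(s)D\big).$$
It is nonnegative, has constant workload $w$, and runs from $x$ to $x-\alpha D$.

At elapsed time $s\delta$, use $u=u^*+v$, where $v$ is the solution of $Rv=-m'(s)/\delta$ supplied by item 3 of Assumption 2. Since $\|v\|\le C(b/\delta+\kappa_0)$, this allocation is feasible for small $\kappa_0$. For the first choice of profiles, it is constant during the period.

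*Step 1: One-period estimates.* Measure time $t$ from the review. Let $Y_k(t)=\int_0^t\sum_{j:k(j)=k}\mu_j(u_j-a_j)$ be the lost service at buffer $k$. Let $Y_k'(t)=\int_0^t\sum_j\mu_jP_{jk}(u_j-a_j)$ be its lost inflow. Then
$$X(t)=Z^\circ(t)+Y(t)-Y'(t),\qquad Z^\circ(t):=m(t/\delta)-\varepsilon t\lambda+M(t),$$
where $M$ is the compensated jump martingale of $X$.

The process $Y_k$ increases only when $X_k=0$. Therefore $Y_k(\delta)\le\sup_tZ_k^\circ(t)^-+Y_k'(\delta)$.

Every activity in use has $y_{k(j)}-\sum_lP_{jl}y_l=(\pi^\top A)_j/\mu_j>0$. So $y^\top Y'\le(1-c)y^\top Y$, and hence

$$|Y|:=\sum_kY_k(\delta)\le C\max_k\sup_tZ_k^\circ(t)^-.\tag{A12}$$

Put $\zeta=\sup_{t\le\delta}\|M(t)\|+\varepsilon\delta\|\lambda\|$. Recall that $m\ge0$, that $\iota(u(t))=0$, and that $z(\cdot,0)$ is Lipschitz. It follows that

$$\int_0^\delta\iota_t\,dt\le C|Y|\le C\zeta,\qquad\sup_t\|X(t)-m(t/\delta)\|\le C\zeta,\qquad\|D_{\rm next}\|\le(\|D\|-\kappa_0\delta)^++C\zeta.\tag{A13}$$

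Each $M_k$ has jumps $\pm1$. If their total rate is at most $\nu$, then

$$\exp\big(\theta M_k(t)-\nu t(e^{|\theta|}-1-|\theta|)\big)\text{ is a supermartingale.}\tag{A14}$$

Consequently, conditionally on the past,

$$\mathbb P(\zeta>v)\le Ce^{-c\min(v^2/\delta,\,v)},\qquad\mathbb Ee^{\theta\zeta}\le Ce^{C\theta^2\delta}\quad(0<\theta\le c).\tag{A15}$$

*Step 2: Saturation is rare.* Let $W_i,D_i$ be the values at epoch $i$, and put $\Theta_i=\mathbb E[(W_i+\delta)e^{\theta\|D_i\|}]$. For fixed $\theta$ and large $\delta$, (A13) gives $W_{i+1}+\delta\le(W_i+\delta)e^{\theta\zeta}$.

If the constant $\theta$ is small enough, (A13) and (A15) yield
$$\Theta_{i+1}\le\tfrac12\Theta_i+e^{\theta\kappa_0\delta/2}\,\mathbb E(W_i+\delta).$$
Since $D_0=0$, summation and Markov's inequality give

$$\sum_{i<n}\mathbb E\big[(W_i+\delta)1\{\|D_i\|>\kappa_0\delta\}\big]\le Ce^{-c\delta}\sum_{i<n}\mathbb E(W_i+\delta).\tag{A16}$$

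*Step 3: Capacity is rarely lost when the workload is large.* Call a period *disrupted* if $|Y|>\gamma\min_kb_k$. By (A13) and (A15), this has conditional probability at most $Ce^{-cL}$. Choose a constant $n_0$ such that $n_0-1$ consecutive periods are all disrupted with probability at most $Ce^{-2L}$.

For the process started from state $x$ at a review, define
$$F(x)=\mathbb E_x\int_{n_0\delta}^{(n_0+1)\delta}(W-\gamma b)^+\,\iota_t\,dt.$$
Let $\zeta^*$ be the largest value of $\zeta$ in periods $0,\dots,n_0$. By (A13), the integral is at most $C(w+\zeta^*)\zeta^*$. In particular, $F(x)\le C(w+\delta)\delta$ for every $x$.

We claim that, for a large constant $\Lambda'$ and every unsaturated $x$,

$$F(x)\le\begin{cases}Cb^2e^{-cL},&w<\Lambda'b,\\ Cwb\,e^{-(1+\gamma)L},&w\ge\Lambda'b.\end{cases}\tag{A17}$$

For the first case, suppose $\zeta^*\le\kappa b$, where $\kappa$ is a small constant. Then no period is saturated, and $\|D_{n_0}\|\le C\kappa b$. If $W$ exceeds $\gamma b$ during period $n_0$, then $W_{n_0}\ge\gamma b/2$, so every target is at least $cb$.

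For small $\kappa$, this forces $Z^\circ\ge0$, and the integral vanishes by (A12) and (A13). Since $\mathbb P(\zeta^*>\kappa b)\le Ce^{-cL}$, the Cauchy–Schwarz inequality proves the first case.

For the second case, choose a constant $\Lambda$ such that $\mathcal G=\{\zeta^*\le\Lambda b\}$ fails with probability at most $Ce^{-4L}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $Cwb\,e^{-2L}$. It remains to show that
$$\mathbb P(\mathcal G,\ Y\ne0\text{ in period }n_0)\le Ce^{-(1+\gamma)L}.$$

Call period $l$ *regular* if $\|D_l\|\le C\Lambda b$, with $C$ from (A13), and $W_l\ge\Lambda'b/2$. Regularity is known at the start of the period. If $\Lambda'$ is large, periods $1,\dots,n_0$ are all regular on $\mathcal G$, and every regular period satisfies
$$\alpha=1,\qquad u=u^*+o(1),\qquad z_k=p(s)b_k\ \ (k<K),\qquad m_K(s)\ge\Lambda b.$$

Suppose $\mathcal G$ occurs and $Y\ne0$ in period $n_0$. Except on an event of probability at most $Ce^{-2L}$, there is a last undisrupted period $l\in\{1,\dots,n_0-1\}$. Then $Y\ne0$ in period $l+1$. By (A12), some $Z_k^\circ$ becomes negative in that period, and $m_K\ge\Lambda b$ excludes $k=K$.

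Use superscripts to indicate periods. Because period $l$ is undisrupted,
$$(D_{l+1})_k\ge M_k^{(l)}(\delta)-\gamma b_k-o(b).$$
Since $p\ge\omega+4\gamma$, there must be an $s\in[0,1]$ with
$$\Xi(s):=\chi(s)M_k^{(l)}(\delta)+M_k^{(l+1)}(s\delta)\le-(\omega(s)+2\gamma)b_k.$$

Cover $[0,1]$ by a grid of small constant mesh $\kappa'$. By (A14), $M_k^{(l+1)}$ oscillates by more than $\gamma b_k/2$ on some cell with probability at most $Ce^{-2L}$, provided $\kappa'$ is small enough.

On $\mathcal G$, the quantity $\chi(s)M_k^{(l)}(\delta)+\omega(s)b_k$ varies by at most $\gamma b_k/2$ on a cell, again for small $\kappa'$. So, outside the exceptional event, $\Xi(s)\le-(\omega(s)+\gamma)b_k$ at some grid point.

In a regular period, the jump rate of $M_k$ is at most $2f_k+o(1)$. Applying (A14) in periods $l+1$ and $l$ gives, for $\theta\to0$,
$$\mathbb E\big[e^{-\theta\Xi(s)};\ l\text{ and }l+1\text{ regular}\big]\le\exp\big((1+o(1))f_k\delta\,\omega(s)^2\theta^2\big).$$
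Take $\theta=(\omega+\gamma)b_k/(2f_k\delta\omega^2)$. The resulting Chernoff bound at the grid point is
$$\exp\big(-(1-o(1))(1+\gamma/\omega)^2L\big)\le e^{-(1+\gamma)L}.$$
A union bound over the finitely many choices of $l$, $k$ and grid point proves (A17).

*Step 4: The cost.* Take $t=n\delta$, and let $\bar P=n^{-1}\sum_{i<n}\mathbb P(W_i<\Lambda'b)$. By (A13) and (A15),
$$\frac1n\sum_{i<n}\mathbb EW_i\le\langle W\rangle+C\sqrt\delta,\qquad\bar P\le2\langle1\{W\le2\Lambda'b\}\rangle.$$

Sum $\mathbb EF(X(t_i))$ over epochs, using the Markov property, (A16) and (A17). Since $b^2/\delta=L$, $e^{-L}=\varepsilon^2\delta$ and $e^{-c\delta}=o(\varepsilon^4)$, we obtain

$$\langle W\iota\rangle\le\gamma b\langle\iota\rangle+o(1)\bar P+o(\varepsilon^2b)\big(\langle W\rangle+1/\varepsilon\big)+C_\varepsilon/n.\tag{A18}$$

The $o(\cdot)$ terms are uniform in $n$. The last term accounts for the first $n_0$ periods.

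Insert (A18) into (A10). The quantities $\iota,q,\bar P$ are bounded and $\varepsilon b\to0$, so $\langle W\rangle$ is bounded in $n$ for small $\varepsilon$. The policy therefore has finite cost, and Lemma 2 gives $\langle\iota\rangle\le2\varepsilon$ and $\bar P\le C\varepsilon b$.

Inserting (A18) into (A10) again gives, for large $n$,
$$\langle W\rangle\le\frac{\sigma^2}{2\varepsilon}+2\gamma b+o(b).$$

Finally, let $k<K$. The planned path satisfies $m_k(s)\le p(s)b_k+2\|D\|$; in saturated periods this uses $\|D\|\gg b$. Since $\|D\|\le CW$, (A13), (A15) and (A16) show that the average of $\mathbb E\|D_i\|$ is $o(b)$. Hence
$$\langle X_k\rangle\le b_k\int_0^1p(s)\,ds+o(b).$$
The integral equals $1+4\gamma$ for constant allocations. For open-loop schedules, it is at most $\frac23+5\gamma$, because $\omega(s)\le\chi(s)+\sqrt s$. Letting $\gamma\to0$ proves the lemma. ∎

*Proof of Theorem 3.* By Lemmas 3 and 4, it suffices to show that $J(0)=J_*+o(b)$. Lemma 2(iii) gives $J(0)\ge J_*-C$.

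For the other direction, let $\delta'=\sqrt{\delta\log(1/\varepsilon)}$. This period satisfies the hypotheses of Lemma 4, and
$$\delta'\log\frac1{\varepsilon^2\delta'}=\delta'\big(L+\log(\delta/\delta')\big)=o(\delta L).$$
Thus $J(0)\le J(\delta')\le J_*+o(b)$. ∎

*Proof of Corollary 2.* The preceding proof shows that $J(0)\asymp1/\varepsilon$. Reviews can be ignored, so $J(\delta)\le J(n\delta)$ for every positive integer $n$, and likewise for $J^{\rm ol}$.

Suppose $\varepsilon^2\delta\to0$. Apply Theorem 3 to the least multiple of $\delta$ that is at least $1/\varepsilon$. This gives $J(\delta)-J(0)=o(1/\varepsilon)$, and hence the same bound for $J^{\rm ol}$.

Conversely, suppose that along a subsequence $\varepsilon^2\delta\ge c$ and $e_\varepsilon:=\varepsilon(J^{\rm ol}(\delta)-J(0))\to0$. Put $\alpha=\max(e_\varepsilon,\varepsilon)$, and choose an integer $n$ with $\varepsilon^2\delta/n\in[\alpha/2,\alpha]$. Theorem 3 applies to $\delta/n$ and gives
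$$\alpha\ge e_\varepsilon\ge\varepsilon\big(J^{\rm ol}(\delta/n)-J(0)\big)\ge c\sqrt\alpha.$$
This contradicts $\alpha\to0$. Since $J\ge J^{\rm ol}$, the condition is necessary for both classes of policies. ∎
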